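# A PRIMAL PROOF OF MIFFLIN'S CONVERGENCE THEOREM FOR NONSMOOTH MINIMIZATION

Claude

*Autonomous unpublished manuscript*

A short proof, without multipliers, is given for the convergence theorem of Mifflin's 1982 algorithm for constrained minimization of locally Lipschitz functions. The hypotheses of that theorem are an infinite run with finite line searches, bounded iterates and trial points, and bounded, uniformly positive definite matrices. Under them, every accumulation point of the iterates is shown to be stationary, where the original theorem provides one. These points are minimizers if the functions are semiconvex and some point is strictly feasible.

*Key words:* Nonsmooth Optimization, Bundle Methods, Constrained Minimization, Semiconvex Functions.

## 1. Introduction

Let $f$ and $h$ be locally Lipschitz real functions on $\mathbf R^n$, and suppose that $f$ is to be minimized over the closed set $S=\{x: h(x)\le 0\}$. Mifflin [11] extended a method of Lemarechal [7] to this problem. His Theorem 1 states that, under boundedness assumptions, an infinite run of the method has at least one stationary accumulation point. It also states that all accumulation points are optimal when $f$ and $h$ are semiconvex and $h$ takes a negative value. We give a shorter proof which, under the same assumptions, shows that all accumulation points are stationary.

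The proof in [11] introduces the multipliers of the quadratic subproblems and a special subset of the iterations. It finds search directions tending to zero by a contradiction argument, in which the whole sequence of iterates must first be shown to converge. It then passes to the limit in convex combinations of generalized gradients by Carathéodory's theorem, following [9], and quotes [10] for optimality. Stationarity of all accumulation points was later established for related methods by Kiwiel [5, 6], Lukšan and Vlček [8], and Fendl and Schichl [3]. Those analyses also rest on multipliers, through aggregate subgradients and the dual subproblem. They treat particular locality measures and allow bounded storage, whereas the method of [11] has a general locality measure and keeps every cut.

Our proof uses only the feasibility and the minimality of each subproblem solution. Along any convergent subsequence of iterates, feasibility forces the predicted change $v_k$ to tend to zero (Lemma 1). Minimality, tested at a step of size $\sqrt{-v_k}$, then gives stationarity (Lemma 2). Multipliers, duality, Carathéodory's theorem and the distinction between serious and null steps are not needed.

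Several ingredients are borrowed. The comparison of two subproblems in Lemma 1 is inequality (25) of [11], a form of the cutting plane argument of Cheney and Goldstein [1] and Kelley [4]. Here it is applied directly to an arbitrary convergent subsequence. Selecting a cut that is active at a short step, and finishing by separation, is a familiar device of convex analysis, used by Noll [12, Proposition 3.1] for a cutting plane model with fixed center. Lemma 2 uses it with a moving center and a step tied to $v_k$. The optimality of stationary points in the semiconvex case is due to Mifflin [10], and we include a proof.

Write $\partial F$ for the generalized gradient [2] of a locally Lipschitz function $F$. We use only the basic facts that $\partial F(x)$ is nonempty, convex and compact, and that $\partial F$ is bounded on bounded sets. These properties carry over to

$$M(x)=\begin{cases}\partial f(x), & h(x)<0,\\ \operatorname{conv}(\partial f(x)\cup\partial h(x)), & h(x)=0,\\ \partial h(x), & h(x)>0.\end{cases}$$

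A point $\bar x\in S$ is called *stationary* if $0\in M(\bar x)$. The algorithm is supplied with a selection $g(x)\in M(x)$ and with a locality measure of the following kind.

**Definition.** An *$\alpha$-function* is a map $\alpha:S\times\mathbf R^n\to[0,\infty)$ such that, whenever $u_j\to\bar x$ and $w_j\to\bar x$ in $S$ and $z_j\to\bar y$ in $\mathbf R^n$,

$$\alpha(w_j,z_j)-\alpha(u_j,z_j)\to0, \tag{1a}$$

$$\alpha(u_j,z_j)\to0\ \text{ and }\ g(z_j)\to\bar g\quad\text{imply}\quad \bar g\in M(\bar x). \tag{1b}$$

These are conditions (2b) and (2c) of [11]. Condition (2a) of that paper will not be needed.

## 2. The algorithm

Fix $0<m_L<m_R<1$ and a starting point $x_1=y_1\in S$. To each trial point $y_i$ attach the vector $g_i=g(y_i)$ and the *cut*

$$\ell_i(x,d)=\langle g_i,d\rangle-\alpha(x,y_i).$$

Iteration $k$ chooses a positive definite matrix $G_k$ and computes the solution $(d_k,v_k)$ of

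$$\begin{aligned}&\text{minimize} && v+\tfrac12\langle d,G_kd\rangle,\\ &\text{subject to} && \ell_i(x_k,d)\le v\quad\text{for } i=1,\dots,k.\end{aligned}$$

The algorithm stops if $v_k=0$. If not, a line search along $d_k$ looks for a stepsize $t_k\ge0$, with $x_{k+1}=x_k+t_kd_k\in S$, and for a trial point $y_{k+1}$ such that

$$f(x_{k+1})\le f(x_k)+m_Lt_kv_k, \tag{2a}$$

$$\ell_{k+1}(x_{k+1},d_k)\ge m_Rv_k. \tag{2b}$$

A run is called *infinite* if every line search ends with such a pair and the algorithm never stops. This is the standing hypothesis of [11, Section 4]. Semismoothness is used in [11] only to analyze the line search, so it plays no part below.

## 3. Remarks on the algorithm

Feasibility of $(d_k,v_k)$ means that

$$\ell_i(x_k,d_k)\le v_k\quad\text{for } i\le k. \tag{3}$$

Any $d\in\mathbf R^n$ is feasible together with $v=\max_{i\le k}\ell_i(x_k,d)$, so minimality gives

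$$v_k+\tfrac12\langle d_k,G_kd_k\rangle\le\max_{i\le k}\ell_i(x_k,d)+\tfrac12\langle d,G_kd\rangle. \tag{4}$$

Take $d=0$ in (4) and $i=1$ in (3). Since $\alpha\ge0$, we obtain

$$\tfrac12\langle d_k,G_kd_k\rangle\le-v_k\le\alpha(x_k,y_1)+|g_1|\,|d_k|. \tag{5}$$

In an infinite run, therefore, $v_k<0$ for all $k$, and $\{f(x_k)\}$ is nonincreasing by (2a).

## 4. Convergence

The following theorem is deduced from the two lemmas of this section. Semiconvexity is defined in the Appendix.

**Theorem 1.** *Consider an infinite run in which $\{y_k\}$ is bounded and, for some constants $0<\gamma\le\Gamma$,*

$$\gamma|d|^2\le\langle d,G_kd\rangle\le\Gamma|d|^2\quad\text{for all } d \text{ and } k. \tag{6}$$

*Let $\bar x$ be any accumulation point of $\{x_k\}$. Then*

(a) *$\bar x$ is stationary; and*

(b) *$\bar x$ minimizes $f$ on $S$, provided that $f$ and $h$ are semiconvex on $\mathbf R^n$ and $h(\hat x)<0$ for some $\hat x$.*

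**Remark.** In [11] the sequence $\{x_k\}$ is also assumed bounded. An accumulation point then exists, so this statement contains both parts of [11, Theorem 1].

Assume the hypotheses of Theorem 1, and fix an infinite index set $K$ on which $x_k\to\bar x$. Then $\bar x\in S$. The sequence $\{g_i\}$ is bounded because $\{y_i\}$ is.

**Lemma 1.** *$v_k\to0$ on $K$.*

**Proof.** By (1a), $\alpha(x_k,y_1)\to\alpha(\bar x,y_1)$ on $K$. The left side of (5) is at least $\frac12\gamma|d_k|^2$, so (5) shows that $d_k$, and hence $v_k$, is bounded on $K$. If the lemma is false, we may shrink $K$ so that

$$(d_k,v_k,y_{k+1})\to(\bar d,\bar v,\bar y)\quad\text{on } K,\qquad \bar v<0.$$

The monotone sequence $\{f(x_k)\}$ tends to $f(\bar x)$ on $K$, so it converges, and (2a) gives $t_kv_k\to0$. Thus $t_k\to0$ and $x_{k+1}=x_k+t_kd_k\to\bar x$ for $k\in K$.

For $k\in K$ let $p=p(k)$ be the next larger index in $K$. Cut $k+1$ is present in subproblem $p$, so (2b) and (3) give

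$$\begin{aligned}m_Rv_k-v_p&\le\ell_{k+1}(x_{k+1},d_k)-\ell_{k+1}(x_p,d_p)\\&=\langle g_{k+1},d_k-d_p\rangle+\alpha(x_p,y_{k+1})-\alpha(x_{k+1},y_{k+1}).\end{aligned}$$

The right side tends to zero on $K$, by $d_k-d_p\to0$ and (1a). The left side tends to $(m_R-1)\bar v>0$, a contradiction. ∎

**Lemma 2.** *For each $e\in\mathbf R^n$ there is a $\bar g\in M(\bar x)$ with $\langle\bar g,e\rangle\ge0$.*

**Proof.** Let $s_k=\sqrt{-v_k}$, which is positive and tends to zero on $K$ by Lemma 1. Put $d=s_ke$ in (4), and let $i=i(k)$ attain the maximum there. Then

$$-s_k^2\le s_k\langle g_i,e\rangle-\alpha(x_k,y_i)+\tfrac12\Gamma s_k^2|e|^2.$$

With $C=1+\frac12\Gamma|e|^2$, this yields

$$0\le\alpha(x_k,y_i)\le s_k\big[\langle g_i,e\rangle+Cs_k\big]. \tag{7}$$

Shrink $K$ so that $(y_{i(k)},g_{i(k)})\to(\bar y,\bar g)$. By (7), $\alpha(x_k,y_{i(k)})\to0$ on $K$, so $\bar g\in M(\bar x)$ by (1b). Also by (7), the term in brackets is nonnegative, and its limit is $\langle\bar g,e\rangle$. ∎

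**Proof of Theorem 1.** (a) Let $q$ be the point of least norm in the compact convex set $M(\bar x)$, so that $\langle\xi,q\rangle\ge|q|^2$ for all $\xi\in M(\bar x)$. Lemma 2 with $e=-q$ gives $|q|^2\le\langle\bar g,q\rangle\le0$. Hence $0=q\in M(\bar x)$.

(b) By definition, a semiconvex function $F$ satisfies

$$F(z)<F(x)\quad\Longrightarrow\quad F'(x;z-x)=\max_{\xi\in\partial F(x)}\langle\xi,z-x\rangle<0. \tag{8}$$

Suppose that $f(z)<f(\bar x)$ for some $z\in S$. We may assume $h(z)<0$. Indeed, if $h(z)=0$, then $h'(z;\hat x-z)<0$ by (8), and a small move of $z$ toward $\hat x$ makes $h(z)$ negative while preserving $f(z)<f(\bar x)$.

Now (8) gives $\langle\xi,z-\bar x\rangle<0$ for all $\xi\in\partial f(\bar x)$ and, if $h(\bar x)=0$, for all $\xi\in\partial h(\bar x)$ as well. This inequality therefore holds for all $\xi\in M(\bar x)$, which contradicts $0\in M(\bar x)$. ∎

## 5. A generalization of the matrix assumption

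Relations (3) to (5) require only that each $G_k$ be positive definite, and Section 4 applies the bounds (6) only at indices in $K$. The same proof thus establishes the following.

**Theorem 1′.** *Consider an infinite run in which $\{y_k\}$ is bounded. If $x_k\to\bar x$ on an infinite set $K$ and (6) holds for $k\in K$, then conclusions* (a) *and* (b) *of Theorem 1 hold for $\bar x$.*

For example, suppose that an infinite run has $\{x_k\}$ and $\{y_k\}$ bounded and that $G_k$ is reset to the identity infinitely often. Then some accumulation point of $\{x_k\}$ is stationary, whichever positive definite matrices are used at the other iterations.

## Appendix

Following [10, 11], a locally Lipschitz function $F$ is *semiconvex on* $\mathbf R^n$ if, for all $x$ and $d$,

(a) the directional derivative $F'(x;d)=\lim_{t\downarrow0}[F(x+td)-F(x)]/t$ exists and equals $\max\{\langle\xi,d\rangle:\xi\in\partial F(x)\}$; and

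(b) $F(x+d)\ge F(x)$ whenever $F'(x;d)\ge0$.

Implication (8) is (a) together with the contrapositive of (b), for $d=z-x$.
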